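# Monotone Online Learning for Vehicular Task Offloading: Does a Larger Latency Weight Buy Lower Latency?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An offloading vehicle usually minimizes a weighted sum of latency and energy. With known node statistics, raising the latency weight never raises the latency. We ask whether a vehicle that must learn these statistics can keep this guarantee. We consider bounded costs, a known horizon $T$, $S\le T$ node types, at most $T$ nodes per task, and arbitrary mobility and channels that do not react to the learner. We give an algorithm whose expected costs obey the law of demand exactly: raising one weight, with the others fixed, never raises the corresponding cost. Its regret is $\mathcal O(\sqrt{ST}+S\ln T)$, which is minimax optimal for $T\ge S\ln^2S$. We also rule out two stronger guarantees. Requiring latency to fall and energy to rise when weight is moved from energy to latency forces linear worst-case regret. With $d\ge3$ cost components, making it optimal to report the true weights under some tariff forces worst-case regret $\Omega(T^{2d/(3d+1)})$.**

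***Index Terms*—Online learning, task offloading, law of demand, sleeping bandits.**

## I. Introduction

In vehicular edge computing (VEC), a task vehicle (TaV) hands its computations to nearby vehicles that act as edge nodes (ENs). These nodes come and go, and their speeds must be learned by using them. Node selection is therefore treated as a multi-armed bandit (MAB) problem [1], [2]. Zhang *et al.* [1] group the ENs into finitely many processor types. Their online learning (OL) algorithm adds a known communication cost to a UCB1-type index [3] for each type.

The user controls such a system through the weights on latency and energy. Fig. 3 of [1] shows the latency of the OL algorithm falling smoothly as the latency weight grows, while that of the oracle falls in steps. For the oracle, the decrease follows from optimality. For a learner there is no such argument, because the weights also determine which data are collected. Indeed, the OL algorithm can respond in the wrong direction (Section II-B). Can a learner always respond in the right direction, and at what cost in regret?

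Work on changing arm sets [4] and additive covariates [5] studies regret at a fixed objective. Monotonicity has been studied in bandit auctions with a fixed set of arms [6]–[8]. There each bidder controls one number, which scales the reward of one arm, and monotone rules with low regret are known [7]. Our weights act on all arms at once. The closest work is that of Babaioff, Kleinberg and Slivkins [9] on bidders with several parameters. They show that a rule which is truthful for every realization essentially ignores the bids. In expectation, they obtain cyclic monotonicity, a stronger property than ours, but their guarantee is only an improvement over random selection. We know of no published low-regret rule that is monotone in a vector of weights.

In this letter, we develop a monotone online learning (MOL) algorithm. It obeys the law of demand on every mobility trace, and it has the optimal order of regret when $T\ge S\ln^2S$. The key is to make each index a *convex* function of the planned number of selections. The effect of past prices on present choices then has the correct sign when summed over time. We also prove that no learner with sublinear regret can guarantee the two-sided pattern of Fig. 3 in [1]. Finally, with three or more cost components and time-varying communication costs, cyclic monotonicity is incompatible with $\sqrt T$ regret.

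## II. System Model

### A. VEC System Model

We keep the components of the bit cost in [1] separate and allow $d$ of them. Latency and energy give $d=2$, and a rental fee would be a third.

At task $t\in\{1,\dots,T\}$, the TaV sees a possibly empty set $\mathcal M^t$ of ENs. It also sees the type $i(m)\in\{1,\dots,S\}$ and the communication cost vector $v_m^t$ of each EN, and the cost vector $v_0^t$ of local execution. It then chooses $A^t\in\mathcal N^t=\mathcal M^t\cup\{0\}$. If it chooses EN $m$, and this is its $j$th use of type $i=i(m)$, it pays $v_m^t+X_{i,j}$ and observes $X_{i,j}$. The vectors $X_{i,j}\sim G_i$ are independent, with unknown distributions and means $\mu_i$. In [1], the measured latency reveals the CPU frequency and hence $X_{i,j}$.

We call the sequence of sets, types and vectors $v$ the *trace*. It is arbitrary, fixed in advance, and revealed one task at a time. Random traces independent of the learner and of the $X_{i,j}$ are covered by conditioning. We assume that $T$ is known and that $S,|\mathcal M^t|\le T$.

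Costs are bounded, and units are chosen so that all $v_m^t$ and $X_{i,j}$ lie in $[0,1/4]^d$. This accommodates the Rayleigh fading of [1]. An EN in a deep fade is worse than local execution in both components, so it can be deleted whatever the weights.

### B. Problem Formulation

The weights lie in $\mathcal H=\{\eta\in\mathbb R_+^d:\|\eta\|_1\le1\}$. Let $V(\eta)\in\mathbb R^d$ be the expected cumulative cost vector of an algorithm run with weights $\eta$. The algorithm obeys the *law of demand* if, for all traces and distributions,

$$(\eta-\eta')\cdot\big(V(\eta)-V(\eta')\big)\le0,\qquad \eta,\eta'\in\mathcal H. \tag{1}$$

In particular, raising $\eta_1$ with the other weights fixed cannot raise the expected latency $V_1$.

The OL algorithm violates (1) on two tasks. Take one EN with negligible communication cost, and use units in which local execution has latency and energy $(1,1)$. The EN runs at twice the local frequency with probability $3/4$, costing $(1/2,2)$. Otherwise it runs at a quarter of that frequency, costing $(4,1/4)$. Its mean latency is $11/8$.

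The algorithm offloads the first task, and its confidence terms vanish at the second. With $\eta_1=0$, it offloads again exactly when the first run was slow. With $\eta_1=8\eta_2$, it does so exactly when the first run was fast. Raising $\eta_1$ thus *raises* the expected latency by $3/16$.

### C. The Oracle Benchmark and the Regret

Define the mean saving over local execution by

$$r_m^t=\eta\cdot\big(v_0^t-v_m^t-\mu_{i(m)}\big),\qquad r_0^t=0. \tag{2}$$

The oracle attains $r_*^t=\max_{m\in\mathcal N^t}r_m^t$, and the regret is

$$R(T)=\sum_{t=1}^T\mathbb E\big[r_*^t-r_{A^t}^t\big]. \tag{3}$$

Let $\Delta$ be the smallest positive gap $r_*^t-r_m^t$, with $\Delta=1$ if there is none. Write $P_m^t=\Pr(A^t=m)$, and let primes refer to $\eta'$. The next sample of each type is independent of the decision to use it, so

$$(\eta-\eta')\cdot\big(V(\eta)-V(\eta')\big)=-\langle r-r',P-P'\rangle, \tag{4}$$

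where $\langle\cdot,\cdot\rangle$ sums over tasks $t$ and ENs $m\in\mathcal M^t$.

## III. The Monotone Online Learning Algorithm

In this section, we describe the MOL algorithm and state its guarantees. We assume that $T$ exceeds an absolute constant. For smaller $T$, executing every task locally satisfies Theorems 1 and 2.

### A. Algorithm Structure

Put $n_0=\lceil20\ln T\rceil$ and $n_k=4^kn_0$. Let $\kappa$ be the least $k\ge0$ with $n_k\ge T/S$, and set

$$h_k=|k-\kappa|+1,\qquad b_k=8\sqrt{h_k/n_k}. \tag{5}$$

Note that $b_k\le b_{k-1}/\sqrt2$. Tuning the widths around $T/S$ samples follows the MOSS policy [11].

*Initialization.* A task is *forced* if some available type has been used fewer than $20n_0$ times. It is then offloaded to the first such EN. All other tasks are *free*. This division depends only on the sets $\mathcal M^t$ and the types. Types that never appear at a free task play no further role.

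For type $i$, let $(t_i,m_i)$ be its first appearance at a free task. Each sample $X_{i,j}$ is converted into a coin that shows heads with probability $\frac12+\eta\cdot(v_0^{t_i}-v_{m_i}^{t_i}-X_{i,j})$. These coins are independent with bias $\theta_i$, where

$$\theta_i=\tfrac12+r_{m_i}^{t_i},\qquad y_m^t=r_m^t-\theta_{i(m)}. \tag{6}$$

The offset $y_m^t$ is known to the TaV, since $\mu_{i(m)}$ cancels.

*Estimation.* The coins of type $i$ are split into consecutive blocks of lengths $4n_0,4n_1,\dots$. For block $k$, draw $Q_{i,k}\sim\mathrm{Poisson}(n_k)$. If $Q_{i,k}<4n_k$, let $H$ be the number of heads among the first $Q_{i,k}$ coins of the block, and set

$$\xi_{i,k}=4-\Gamma_{4n_k-H}/n_k. \tag{7}$$

Here $\Gamma_j$ is a fresh sum of $j$ independent unit exponentials. The purpose of (7) is to make the law of the error $\xi_{i,k}-\theta_i$ almost independent of $\theta_i$. It is an additive counterpart of Huber's Poisson-process estimator [12], whose relative error has a fixed law.

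*Convex index.* Dropping the subscript $i$, set $u_0=\xi_0+4b_0$, $\delta_0=\infty$, and

$$\delta_k=\min\big\{4\delta_{k-1},\,\max\{b_k,\;u_{k-1}-\xi_k-4b_k\}\big\},\qquad u_k=u_{k-1}-\delta_k. \tag{8}$$

Let $s_0=0$ and $s_k=s_{k-1}+64n_k$, stopping at the first $k$ with $s_k\ge T$. The index $g_i$ interpolates the points $(s_k,u_k)$ linearly. By induction, $b_k\le\delta_k\le4\delta_{k-1}$, so $g_i$ is decreasing and convex for every realization. Adding a constant to all the $\xi_k$ adds the same constant to $g_i$.

*Selection.* Let $N_i$ be the total probability assigned to type $i$ at earlier free tasks. Let $L_i$ be the number of those tasks actually sent to it. Write $p(i)=\sum_{m:i(m)=i}p_m$. The selection probabilities are

$$p^t=\arg\max_{p\ge0,\ \sum_mp_m\le1}\Big\{\sum_{m\in\mathcal M^t}y_m^tp_m+\sum_i\int_{N_i}^{N_i+p(i)}g_i(s)\,ds-\frac{\|p\|_2^2}{2T}\Big\}. \tag{9}$$

The remaining probability goes to local execution.

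**Algorithm 1** The MOL Algorithm

1. Draw all $Q_{i,k}$ and $U\sim\mathcal U(0,1)$, and set $N_i=L_i=0$.
2. With probability $1/T$, enter *linear* mode. Otherwise enter *local* mode if some $Q_{i,k}\ge4n_k$, and *index* mode if not.
3. Offload each forced task as prescribed above. At each free task $t$:
   - If the mode is index and $N_i-2L_i>n_0+U$ for some $i$, switch permanently to local mode.
   - In local mode, execute the task locally.
   - In linear mode, choose each EN $m$ with probability $\big(\frac12+\eta\cdot(v_0^t-v_m^t-X_{i(m),1})\big)/T$, and otherwise execute locally.
   - In index mode, draw $A^t$ from (9) and update the counters $N_i$ and $L_i$.

The samples required by (9) are always available. Blocks 0 and 1 come from forced tasks. A block $k\ge2$ is needed only if $N_i+1>s_{k-1}\ge16n_k$. In index mode this implies $L_i\ge(16n_k-n_0-2)/2\ge6n_k$, which exceeds the total length of blocks $0,\dots,k$.

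The linear mode resembles the rule in [9], and it absorbs the small errors caused by the local mode. Mixing in a strictly well-behaved rule to make an approximate guarantee exact is an idea from mechanism design [13].

### B. Analysis of Monotonicity and the Regret

We begin with the estimator.

*Lemma 1:* Consider a block with parameter $n$. There exist, on one probability space, $Q\sim\mathrm{Poisson}(n)$ and variables $\xi(\theta)$, $\theta\in[0,1]$, such that:

- (a) $\xi(\theta)-\theta$ has the law of $4-\Gamma_{4n}/n$;
- (b) given any value of $Q$ below $4n$, $\xi(\theta)$ has the law of (7) for coins of bias $\theta$;
- (c) $\Pr(\xi(\theta)\ne\xi(\theta')\mid Q)\le Q|\theta-\theta'|$.

*Proof:* See Appendix A. ∎

The next lemma is deterministic and is the step that handles mobility.

*Lemma 2:* Fix Lipschitz, nonincreasing, convex functions $g_i$ and any sequence of EN sets. Let $p$ and $p'$ be generated by (9) from arbitrary offset sequences $y$ and $y'$, each run updating its own counters $N_i$ from zero. Then

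$$\langle y-y',p-p'\rangle\ge\|p-p'\|_2^2/T. \tag{10}$$

*Proof:* See Appendix B. ∎

These lemmas lead to our main result.

*Theorem 1:* In the model of Section II-A, the MOL algorithm obeys the law of demand (1). More generally, $\langle r-r',P-P'\rangle\ge0$ for any two choices of weights, vectors $v$ and distributions $G_i$ that share the same sets $\mathcal M^t$ and types.

*Proof:* See Appendix C. ∎

The second statement covers changes in the channel. For example, an equal discount on any collection of task–EN pairs cannot lower the expected number of those pairs that are used. The theorem also holds for every initial segment of the tasks, since the later sets $\mathcal M^t$ may be taken empty.

*Theorem 2:* In the same model, for an absolute constant $C$, the MOL algorithm satisfies

$$R(T)\le C\min\Big\{\sqrt{ST}+S\ln T,\ \frac{S\ln T}{\Delta}\Big\}. \tag{11}$$

*Proof:* See Appendix D. ∎

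For $T\ge S\ge2$, every algorithm has regret $\Omega(\sqrt{ST})$ on some $S$-armed Bernoulli bandit [14], and such bandits are static instances of our model. When $T\ge S\ln^2S$, we have $S\ln T=\mathcal O(\sqrt{ST})$. In that range, the law of demand costs only a constant factor in minimax regret. The second bound retains the logarithmic growth obtained in [1], and it allows the channel to reorder the types.

## IV. Impossibility Results

In this section, we examine two natural ways to strengthen (1).

Fig. 3 of [1] moves weight from energy to latency along $\eta_1+\eta_2=1$. On this line, (1) says that $V_1-V_2$ is nonincreasing in $\eta_1$. The oracle does more: its latency is nonincreasing and its energy is nondecreasing. A learner cannot promise both, even at a single pair of weights.

*Theorem 3:* Let $d=2$, $S=1$, $\alpha\in(1/2,1]$, $\eta=(\alpha,1-\alpha)$ and $\eta'=(1-\alpha,\alpha)$. Suppose that an algorithm satisfies

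$$V_1(\eta)\le V_1(\eta'),\qquad V_2(\eta)\ge V_2(\eta') \tag{12}$$

on every instance. Then $R(T)\ge(2\alpha-1)T/16$ on some static instance, at $\eta$ or at $\eta'$. Moreover, an algorithm that obeys (1) and is unchanged by positive rescaling of the weights has worst-case regret at least $T/48$.

*Proof:* See Appendix E. ∎

A low-regret learner that obeys (1) must therefore use the magnitude of the weights as well as their ratio.

For the second strengthening, call an algorithm *implementable* if, for each trace and each choice of distributions, some tariff $\pi:\mathcal H\to\mathbb R$ satisfies

$$\eta\cdot V(\eta)+\pi(\eta)\le\eta\cdot V(\eta')+\pi(\eta'),\qquad\eta,\eta'\in\mathcal H. \tag{13}$$

A user then gains nothing by entering false weights. This property is equivalent to cyclic monotonicity [10]. It implies (1), and the oracle has it with $\pi=0$.

*Theorem 4:* For every $d\ge3$ there is $c_d>0$ such that every implementable algorithm has worst-case regret at least $c_dT^{2d/(3d+1)}$. This holds even with $S=1$ and at most one EN per task.

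*Proof:* See Appendix F. ∎

The exponent is $3/5$ for three components and tends to $2/3$ as $d$ grows. By contrast, (11) does not depend on $d$.

## V. Conclusion

We asked whether a learning vehicle can respond to its cost weights as reliably as an oracle. For bounded costs and non-reactive mobility, the law of demand can be enforced exactly, with the optimal order of regret when $T\ge S\ln^2S$. A two-sided monotone tradeoff is incompatible with sublinear regret, and implementability raises the regret polynomially when $d\ge3$. Our constants are large, and we have not evaluated the algorithm numerically. We leave open whether Theorem 4 is tight and what implementability costs under mobility when $d=2$.

## Appendix A: Proof of Lemma 1

Take a Poisson process of rate $n$ on $(-\infty,1]$, and let $Q$ count its points in $(0,1]$. Let $\xi(\theta)-4$ be the position of the $4n$th point to the left of $\theta$. The spacings are exponential, which gives (a).

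Given $Q$, the points in $(0,1]$ are independent and uniform. The number $H$ of points in $(0,\theta]$ is therefore binomial with parameters $Q$ and $\theta$. If $Q<4n$, the required point is the $(4n-H)$th to the left of zero, which gives (b). Finally, $\xi(\theta)=\xi(\theta')$ unless a point lies between $\theta$ and $\theta'$, which gives (c). ∎

## Appendix B: Proof of Lemma 2

Number the tasks under consideration $1,\dots,\ell$. Let $N_i^t$ and $N_i'^t$ be the counters after task $t$, and let $D_i^t=N_i^t-N_i'^t$. Adding the first-order optimality conditions of the two runs gives

$$(y^t-y'^t)\cdot(p^t-p'^t)\ge\frac{\|p^t-p'^t\|_2^2}{T}+\sum_i\big(g_i(N_i'^t)-g_i(N_i^t)\big)(D_i^t-D_i^{t-1}). \tag{14}$$

Fix $i$ and drop it from the notation. With $\dot g$ the right derivative, we have $g(N'^t)-g(N^t)=B^tD^t$, where

$$B^t=-\int_0^1\dot g\big(sN^t+(1-s)N'^t\big)\,ds\ge0.$$

Both counters are nondecreasing and $g$ is convex, so $B^t$ is nonincreasing in $t$. Use $2D^t(D^t-D^{t-1})\ge(D^t)^2-(D^{t-1})^2$ and $D^0=0$, and sum by parts:

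$$2\sum_{t=1}^{\ell}B^tD^t(D^t-D^{t-1})\ge B^\ell(D^\ell)^2+\sum_{t<\ell}(B^t-B^{t+1})(D^t)^2\ge0.$$

Summing (14) over $t$ proves (10). ∎

## Appendix C: Proof of Theorem 1

Forced tasks contribute nothing to $\langle r-r',P-P'\rangle$. We therefore restrict all vectors to free tasks, leaving at most $T^2$ coordinates. By (6),

$$\|\theta-\theta'\|_\infty\le\|r-r'\|_\infty,\qquad\|y-y'\|_\infty\le2\|r-r'\|_\infty.$$

*Step 1: An ideal run.* Apply Lemma 1 independently to all blocks. Let $p(y,\xi(\theta))$ be the sequence generated by (8) and (9) with no change of mode. This sequence does not depend on the draws $A^t$, which are independent given it.

The array $\xi(\theta)$ has the law of $(\theta_i+Z_{i,k})$, where the law of $Z$ does not depend on $\theta$. Moving the constant $\theta_i$ from $g_i$ into the offsets gives

$$P^\circ(r):=\mathbb E\,p(y,\xi(\theta))=\mathbb E\,p(r,Z).$$

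Lemma 2, applied for each value of $Z$, yields

$$\langle r-r',P^\circ(r)-P^\circ(r')\rangle\ge0. \tag{15}$$

*Step 2: Switching to local mode.* Let $q$ be any deterministic sequence of selection probabilities, with independent draws. Let $W$ be the largest value of $N_i-2L_i$ over all types and all times before task $t$. The probability of a switch by task $t$ is

$$f_t(q)=\mathbb E\,\chi(W-n_0),\qquad\chi(x)=\min\{1,x_+\}.$$

We have $e^{x/2}(1-x+x/e)\le1$ on $[0,1]$, so each $\exp(N_i/2-L_i)$ is a supermartingale. The maximal inequality gives

$$\Pr(W>n_0-2)\le\beta:=Se^{1-n_0/2}=\mathcal O(T^{-9}).$$

In particular, $f_t\le\beta$. We claim that

$$|f_t(q)-f_t(q')|\le2\beta\|q-q'\|_1. \tag{16}$$

It suffices to treat sequences that differ at one task. First replace $q$ by $q'$ in the counters $N_i$, keeping the draws from $q$. This moves $W$ by at most $\min\{1,\|q-q'\|_1\}$, and it affects $\chi$ only if the original $W$ exceeds $n_0-1$. The expectation thus changes by at most $\beta\|q-q'\|_1$.

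Next change the law of the draw at that task, by at most $\|q-q'\|_1$ in total variation. Altering one draw moves $W$ by at most 2. Hence, with that draw fixed at any value, the expectation of $\chi(W-n_0)$ lies in $[0,\beta]$. This step also costs at most $\beta\|q-q'\|_1$, proving (16).

*Step 3: The error term.* Let $\mathcal B$ be the event that some $Q_{i,k}\ge4n_k$. By Lemma 1(b),

$$P=\Big(1-\frac1T\Big)\big(P^\circ(r)-e(r)\big)+\frac{1}{T^2}\Big(\frac12\mathbf 1+r\Big), \tag{17}$$

where $e_m^t(r)=\mathbb E\big[p_m^t\,(\mathbb 1_{\mathcal B}+\mathbb 1_{\mathcal B^c}f_t(p))\big]$ and $p=p(y,\xi(\theta))$.

Compare the integrands at $r$ and $r'$. If $\xi(\theta)=\xi(\theta')$, Lemma 2 gives $\|p-p'\|_2\le T\|y-y'\|_2$, and so $\|p-p'\|_1\le2T^3\|r-r'\|_\infty$. By (16), the integrands then differ by at most $(\mathbb 1_{\mathcal B}+3\beta)\|p-p'\|_1$.

Otherwise they differ by at most $\mathbb 1_{\mathcal B}+\beta$. Given the $Q_{i,k}$, Lemma 1(c) bounds the probability of this case by $\bar Q\|r-r'\|_\infty$, where $\bar Q=\sum_{i,k}Q_{i,k}$. Therefore

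$$\|e(r)-e(r')\|_\infty\le\mathbb E\big[(\mathbb 1_{\mathcal B}+3\beta)(2T^3+\bar Q)\big]\,\|r-r'\|_\infty.$$

The variable $\bar Q$ is Poisson with mean $\mathcal O(T^2)$. Chernoff's bound gives $\Pr(\mathcal B)\le S\sum_ke^{-n_k}=\mathcal O(T^{-19})$. By the Cauchy–Schwarz inequality, the last expectation is $\mathcal O(T^{-6})$.

Since $\|r-r'\|_1\le T\|r-r'\|_2$, (15) and (17) now give

$$\langle r-r',P-P'\rangle\ge\big(T^{-2}-\mathcal O(T^{-5})\big)\|r-r'\|_2^2\ge0$$

for $T$ above an absolute constant. Identity (4) yields (1). ∎

## Appendix D: Proof of Theorem 2

All gaps are at most 1. If $\kappa=0$, then $R(T)\le T\le Sn_0$ and we are done. Otherwise $T/S\le n_\kappa<4T/S$. Forced tasks cost $\mathcal O(S\ln T)$. By Appendix C, the linear and local modes cost $\mathcal O(1)$. It remains to bound the regret of the ideal run.

*Step 1: Noise.* Fix a type, and put $Z_k=\xi_k-\theta$ and $\varepsilon_k=(|Z_k|-b_k)_+$. For $|\lambda|\le1/2$, Lemma 1(a) gives

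$$\mathbb E\,e^{\lambda n_kZ_k}=e^{4n_k\lambda}(1+\lambda)^{-4n_k}\le e^{4n_k\lambda^2}.$$

Since $h_k\le k+1+\ln T\le n_k/4$, we may take $\lambda=\pm\sqrt{h_k/n_k}$. This gives $\Pr(\varepsilon_k>x)\le2e^{-4h_k-x\sqrt{n_k}}$, and so

$$\mathbb E\,\varepsilon_k^2\le4e^{-4h_k}n_k^{-1},\qquad\mathbb E\,\varepsilon_k^3\le12e^{-4h_k}n_k^{-3/2}. \tag{18}$$

*Step 2: Underestimation.* By (8), $u_k\ge\min\{\xi_k+4b_k,\,u_{k-1}-b_k\}$. Since $\sum_{l>j}b_l\le3b_j$, it follows that $u_k\ge\min_{j\le k}(\xi_j+b_j)$. Thus $g\ge\theta-Y$ on $[0,T]$, where $Y=\max_j\varepsilon_j$. Using $1/n_j\le4^{h_j}/n_\kappa$, we obtain for every $\tau>0$

$$\mathbb E(Y-\tau)_+\le\frac1\tau\sum_j\mathbb E\,\varepsilon_j^2=\mathcal O\Big(\frac{S}{T\tau}\Big). \tag{19}$$

*Step 3: Overestimation.* Let $F(\tau)=\int_0^T(g(s)-\theta-\tau)_+\,ds$. Call $j$ *regular* if $u_j\le\xi_j+4b_j$. In that case $u_j\le\theta+w_j$, where $w_j=5b_j+\varepsilon_j$. The levels 0 and 1 are regular, and every irregular level $k$ has $\delta_k=4\delta_{k-1}$. If $j$ is the last regular level not exceeding $k$, then

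$$u_k\le\theta+w_j-(4^{k-j}-1)b_j.$$

So $u_k>\theta+\tau$ requires both $w_j>\tau$ and $4^{k-j}\le2w_j/b_j$. On $[s_k,s_{k+1}]$, which has length $256n_k$, we have $g\le u_k$. Summing the geometric series in $k$ for each $j$ gives

$$F(\tau)\le\mathcal O(1)\sum_j\frac{n_jw_j^2}{b_j}\mathbb 1\{w_j>\tau\}\le\mathcal O(1)\Big[\sum_{j:\,10b_j>\tau}n_jb_j+\sum_j\frac{n_j\varepsilon_j^3}{b_j\tau}\Big].$$

By (18), the second sum has mean $\mathcal O(1/\tau)$. Successive terms of the first sum grow by a factor of at least $\sqrt2$, and each satisfies $n_jb_j=64h_j/b_j<640h_j/\tau$. We always have $h_j=\mathcal O(\ln T)$. For $\tau_*=10b_\kappa$, only $j\le\kappa-1$ occur, and $h_{\kappa-1}=2$. Hence

$$\mathbb E\,F(\tau)=\mathcal O\Big(\frac{\ln T}{\tau}\Big),\qquad\mathbb E\,F(\tau_*)=\mathcal O\Big(\frac1{\tau_*}\Big). \tag{20}$$

*Step 4: Summation.* In (9), every option with positive probability has the largest marginal value. That value is $y_m^t+g_{i(m)}(N_{i(m)}^t)-p_m^t/T$ for EN $m$, and zero for local execution.

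Let $Y^t$ be the variable $Y$ of the type chosen by the oracle at task $t$, with $Y^t=0$ if the oracle executes locally. This type is deterministic. Every option $m$ with positive probability then satisfies

$$r_*^t-r_m^t\le\frac1T+Y^t+\big(g_{i(m)}(N_{i(m)}^t)-\theta_{i(m)}\big),$$

with the last term absent for $m=0$. Since $g_i$ is decreasing, $\sum_tp^t(i)\,(g_i(N_i^t)-\theta_i-\tau)_+\le F_i(\tau)$. Together with (19), this gives

$$\mathbb E\sum_{t\ \mathrm{free}}\big(r_*^t-r_{A^t}^t-2\tau\big)_+\le1+\mathcal O(S/\tau)+\sum_i\mathbb E\,F_i(\tau).$$

Taking $\tau=\tau_*=\Theta(\sqrt{S/T})$ and adding $2\tau_*T$ proves the first bound. For the second, take $\tau=\Delta/4$ and note that every gap $x$ satisfies $x\le2(x-2\tau)_+$. ∎

## Appendix E: Proof of Theorem 3

Let one EN always be present, with $v_1^t=0$ and $v_0^t=(1/8,1/8)$. Let its two cost components be independent and $\{0,1/4\}$-valued, with means $a/4$ and $b/4$. Let $n(a,b)$ and $n'(a,b)$ be the expected numbers of offloaded tasks under $\eta$ and $\eta'$. Summing over the finitely many observation sequences shows that both are polynomials. Moreover,

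$$V(\eta)-V(\eta')=\tfrac14(n-n')\big(a-\tfrac12,\ b-\tfrac12\big).$$

For $a,b<1/2$, (12) forces both $n\ge n'$ and $n\le n'$. The polynomials agree on an open set, and hence everywhere. At $(a,b)=(0,1)$, the two regrets are $(2\alpha-1)(T-n)/8$ and $(2\alpha-1)n/8$. One of them is at least $(2\alpha-1)T/16$.

For the last claim, take $\alpha=2/3$. Scale invariance gives $V(\eta')=V(1/6,1/3)$ and $V(\eta)=V(1/3,1/6)$. Apply (1) to $\eta$ and $(1/6,1/3)$, and then to $\eta'$ and $(1/3,1/6)$. This gives (12). ∎

## Appendix F: Proof of Theorem 4

Let $R$ be the worst-case regret, and put $J=\lfloor T^{1/(3d+1)}\rfloor$. We may assume $R\le T/J^{d+1}$, since otherwise the claim holds. Set $n=33d^2T/J^{d-1}$ and $\epsilon=1/(27\sqrt n)\le1/16$.

*Step 1: The trace.* Let $z_1,z_2,\dots$ cycle through the grid $\{0,1/J,\dots,(J-1)/J\}^{d-3}$. For $d=3$, these vectors are empty. Define

$$\psi^s=\frac{1}{8d}\Big(\|z_s\|_2^2-\frac sT,\ -2z_s,\ 1\Big),\qquad\zeta^t=\frac1{4d}\Big(0,\ 1,\ z_t,\ \|z_t\|_2^2+\frac tT\Big).$$

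Take $v_0^s=\frac18\mathbf 1$ and one EN with $v_1^s=(0,\frac18\mathbf 1+\psi^s)$. Its computation vector is zero except in the first component, which is $\{0,1/4\}$-valued with mean $1/8\pm\epsilon$. The mean excess cost of offloading task $s$ is then $a^s=(\pm\epsilon,\psi^s)$, and

$$\zeta^t\cdot a^s=\frac{\|z_t-z_s\|_2^2+(t-s)/T}{32d^2}. \tag{21}$$

Let $P_t^\pm(\eta)$ be the probability of offloading task $t$ in the two instances, and let $e_1$ be the first unit vector. For $\rho\in[1/4,1/2]$, both $\rho e_1$ and $\rho e_1+\zeta^t$ lie in $\mathcal H$.

*Step 2: Implementability links these weights.* Under (13), the function $\Phi(\eta)=\min_{\eta'}\{\eta\cdot V(\eta')+\pi(\eta')\}$ is concave and Lipschitz, with supergradient $V(\eta)$. The integral of $V$ along a segment is the increment of $\Phi$, so its integral around any closed polygon is zero.

Apply this to the two traces in which the EN disappears after task $t$ and after task $t-1$. The algorithm is online, so their cost vectors differ by $P_t^\pm(\eta)a^t$. Integrate this difference around the parallelogram with vertices $e_1/4$, $e_1/2$, $e_1/2+\zeta^t$ and $e_1/4+\zeta^t$. Since $\zeta^t\cdot a^t=0$, two sides contribute nothing, and

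$$\int_{1/4}^{1/2}P_t^\pm(\rho e_1)\,d\rho=\int_{1/4}^{1/2}P_t^\pm(\rho e_1+\zeta^t)\,d\rho. \tag{22}$$

*Step 3: The shifted weights yield few samples.* Consider the instance $+$ with weights $\rho e_1+\zeta^t$. Local execution is optimal at every $s<t$. The numerator in (21) is at least $J^{-2}$ unless $z_s=z_t$ and $t-s<T/J^2$. At most $T/J^{d-1}$ tasks $s<t$ meet both conditions. The expected number of samples taken before task $t$ is therefore at most

$$T/J^{d-1}+32d^2J^2R\le n.$$

Each sample contributes at most $(8\epsilon)^2/(\frac14-16\epsilon^2)\le342\epsilon^2$ to the Kullback–Leibler divergence of $+$ from $-$. The chain rule bounds the total by $342\epsilon^2n<1/2$. Pinsker's inequality then gives $P_t^--P_t^+\le1/2$ at $\rho e_1+\zeta^t$. By (22), the same bound holds at $\rho e_1$ on average over $\rho$.

*Step 4: Regret.* At weights $\rho e_1$, the regrets of the two instances sum to

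$$\rho\epsilon\sum_{t=1}^T\big(1+P_t^+(\rho e_1)-P_t^-(\rho e_1)\big).$$

Using $\rho\ge1/4$ and averaging over $\rho$ gives $2R\ge\epsilon T/8$. Since $J\ge\frac12T^{1/(3d+1)}$, we conclude that $R\ge c_dT^{2d/(3d+1)}$. ∎

## References

[1] R. Zhang, P. Cheng, Z. Chen, S. Liu, Y. Li, and B. Vucetic, "Online learning enabled task offloading for vehicular edge computing," *IEEE Wireless Commun. Lett.*, vol. 9, no. 7, 2020.

[2] Y. Sun *et al.*, "Adaptive learning-based task offloading for vehicular edge computing systems," *IEEE Trans. Veh. Technol.*, vol. 68, no. 4, 2019.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, 2002.

[4] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, vol. 80, 2010.

[5] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, no. 4, 2009.

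[6] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, vol. 43, no. 1, 2014.

[7] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, vol. 62, no. 2, 2015.

[8] "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[9] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Multi-parameter mechanisms with implicit payment computation," in *Proc. ACM EC*, 2013, arXiv:1302.4138.

[10] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, no. 2, 1987.

[11] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[12] M. Huber, "An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin," arXiv:1309.5413, 2013.

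[13] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *Proc. ITCS*, 2012.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.
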